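# Mixed Membership Estimation in a Partial Correlation Network When Almost All Units Are Omitted

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-path partial correlation network model when the network has $N$ units, with degrees of order $d$, but the panel covers only a random sample of about $n=N^\alpha$ of them, $0<\alpha\le1$. We assume independent Gaussian observations, a diagonally dominant concentration matrix, a fixed number of well-separated groups with a positive share of pure members, and a known sampling fraction and degree scale. The memberships of the sampled units can then be estimated consistently in polynomial time for every $\alpha$, even when a typical sampled unit has no link inside the panel. We determine the panel length $T$ that this requires. For $d=N^\gamma$ it is $\min\{d^{2k}\log N,\,N^2/n\}$, where $k=\lfloor(1-\alpha)/\gamma\rfloor+1$. The lower bound matches up to a constant, or up to one logarithm where $k$ jumps. For $\log N\ll d=N^{o(1)}$ it is $(N/n)^2$, up to a factor $N^\varepsilon$ for any $\varepsilon>0$.

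**Keywords:** partial correlation network, omitted units, mixed membership, minimax lower bound, non-backtracking walks

## 1 Introduction

Partial correlation networks give a way to learn latent groups from a panel of time series. Brownlees et al. (2022) place a stochastic block model on the concentration matrix. Xu (2026) introduces the two-path partial correlation network (2PPCN), in which mixed memberships govern the links and sociabilities govern their strength, and estimates the memberships by a version of Mixed-SCORE.

Both papers assume that the panel contains the whole system. This matters, because a partial correlation depends on what is controlled for. A panel of listed firms, for example, omits most of their suppliers and customers, and the concentration matrix of the remaining series is no longer sparse. Moreover, if $n$ of $N$ units are sampled and $nd\ll N$, a typical sampled unit has no link to any other. Even the true network among the sampled units is then almost empty.

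We show that the panel still reveals the memberships, because correlations travel along paths of omitted units. We also find how long the panel must be. Write $n=N^\alpha$, $d=N^\gamma$ and $T=N^\tau$, with $\gamma=0$ standing for $\log N\ll d=N^{o(1)}$. For a randomly sampled Gaussian panel under the conditions of Section 2.1, consistent estimation is possible for $\tau>\tau^*$ and impossible for $\tau<\tau^*$, where

$$
\tau^*(\alpha,\gamma)=\min\Big\{2\gamma\Big(\Big\lfloor\frac{1-\alpha}{\gamma}\Big\rfloor+1\Big),\;2-\alpha\Big\}\quad(\gamma>0),\qquad \tau^*(\alpha,0)=2-2\alpha. \tag{1}
$$

The integer $k=\lfloor(1-\alpha)/\gamma\rfloor+1$ is the first distance at which a sampled unit reaches a growing number of other sampled units. The first term in (1) is the cost of detecting individual paths of that length. The second is the cost of pooling many correlations that are each too weak to detect.

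The sparsest networks need a separate idea. There $k\to\infty$, and the contrast between groups decays exponentially in $k$. Random link strengths also blur the relation between the size of a correlation and the length of its path. We handle both problems by stacking several smooth filters of the correlations in a block Hankel matrix and taking its $k$-th root.

Three lines of work are related to ours.

- **Fully observed systems.** Besides the two papers above, see Schaub et al. (2020), Chevallier & Ost (2024) and Martin et al. (2026). These correspond to $\alpha=1$; our contribution concerns $\alpha<1$.
- **Hidden nodes.** Chandrasekaran et al. (2012) treat a small number of latent variables. Anandkumar & Valluvan (2013) recover the graph itself under girth and depth conditions. Closest to our question, Wai et al. (2022) recover communities of uniformly sampled nodes by principal components, under a low-pass assumption on the signal. We know of no earlier matching bounds for a vanishing sampling fraction.
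- **Methods that we borrow.** Long paths were used for community detection in observed graphs by Massoulié (2014) and Abbe et al. (2020). We also use walk sums (Malioutov et al. 2006), the weighted Ihara–Bass identity (Watanabe & Fukumizu 2009), Hankel embedding (Ho & Kalman 1966), contour moments (Beyn 2012) and the truncated second moment method of sparse detection (Ingster et al. 2010).

Section 2 gives the model, the algorithm, the theory and a discussion. Section 3 concludes. The proofs are in the supplementary material. The paper is theoretical and reports no simulation or application.

## 2 Methodology

### 2.1 The Two-Path Network with Omitted Units

Fix $K\ge2$ and $c_0\in(0,1/(4K)]$. Unit $i\le N$ has a membership vector $\pi_i$ in the probability simplex of $\mathbb R^K$, a degree parameter $\theta_i$, a sociability $\varphi_i$ and a diagonal parameter $\lambda_i$.

**Definition 1 (Sampled 2PPCN).** For $i<j$, draw independently

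$$
A_{ij}\sim \mathrm{Bernoulli}\Big(\frac dN\,\theta_i\theta_j\,\pi_i'B\pi_j\Big),\qquad w_{ij}\in[0,1]\ \text{ with }\ \mathbb E w_{ij}=\varphi_i\varphi_j .
$$

Set $\Lambda_{ij}=\Lambda_{ji}=A_{ij}w_{ij}$ and $\Lambda_{ii}=\lambda_i d$. Given $\Lambda$, the vectors $Y_1,\dots,Y_T$ are independent $\mathcal N(0,\Lambda^{-1})$. Each unit enters a set $O$ with probability $\delta=n/N$, independently of everything else. We observe $\{Y_{it}:i\in O,\ t\le T\}$.

The weight laws are otherwise arbitrary. They include the laws $\mathrm{Beta}(\varphi_i\varphi_j,\sigma_{ij})$ of Xu (2026) with $\sigma_{ij}=1-\varphi_i\varphi_j$, the normalization that gives Theorem 1 of that paper. We specify the diagonal separately to make $\Lambda$ positive definite.

**Assumption 1.**

1. $\theta_i,\varphi_i\in[c_0,1]$ and $\lambda_i\in[1+c_0,1/c_0]$.
2. $B$ is symmetric, with entries in $[0,1]$, unit diagonal and smallest eigenvalue at least $c_0$.
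3. Each group has at least $c_0N$ pure units.

**Assumption 2.** $n=N^\alpha$ for a fixed $\alpha\in(0,1]$, and one of the following holds.

- (P) $d=N^\gamma$ for a fixed $\gamma\in(0,1]$.
- (S) $d/\log N\to\infty$ and $d=N^{o(1)}$. In this case we put $\gamma=0$.

Under these assumptions $\Lambda$ is diagonally dominant with probability tending to one. If it is not positive definite, the data may be defined arbitrarily. The estimator knows $K$, $c_0$, $N$, $n$ and $d$. The loss is

$$
\mathcal L=\min_{P}\frac1n\sum_{i\in O}\|\hat\pi_i-P\pi_i\|^2 ,
$$

where $P$ ranges over permutation matrices. An estimator is *consistent* if $\mathcal L\to0$ in probability along every sequence of parameters satisfying Assumption 1.

### 2.2 Algorithm

Let $\hat r_{ab}$, $a,b\in O$, be the uncentered sample correlations. The membership signal in this matrix has spectral norm of order at most $\delta$. One short path can create a much larger entry, so the largest correlations have to be discarded. Each of the following filters returns a matrix $\hat M$ and an increasing function $\Phi$.

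Under (P), let $k=\lfloor(1-\alpha)/\gamma\rfloor+1$. With $C_1$ a large absolute constant, put

$$
\tau_+=(d^{-k}+N^{-1}+T^{-1/2})\log^2N,\qquad 
\tau_-=C_1\sqrt{\frac{\log N}{T}}+(d^{-k-1}+N^{-1})\log^2N .
$$

**Pooling filter.** $\hat M_{ab}=(-1)^k\delta^{-1}\hat r_{ab}\mathbf 1\{|\hat r_{ab}|\le\tau_+\}$ and $\Phi(\kappa)=\kappa^k/(1+\kappa)$.

**Path filter.** $\hat M_{ab}=(-1)^k\delta^{-1}\hat r_{ab}\mathbf 1\{\tau_-<|\hat r_{ab}|\le\tau_+\}$ and $\Phi(\kappa)=\kappa^k$.

Under (S), fix $\varepsilon\in(0,\alpha/12]$ and define the real number $k$ by $d^{-k}=\delta N^{-2\varepsilon}$. Put $\bar a=1+7\log(1/c_0)$ and $m=\varepsilon^2/(64\bar a)$, and fix an odd integer $J$ with $m\pi^2J^2\ge4\bar a$. For $0\le j\le 2J-2$ let

$$
\psi_j(x)=x\Big[\exp\Big(-\frac{(\log_d(1/x)-k-j/J)^2}{2mk}\Big)-e^{-2\bar ak}\Big]_+ ,\qquad\psi_j(0)=0 .
$$

**Hankel filter.** Let $\hat{\mathcal H}$ have $J\times J$ blocks, where block $(i,j)$, $0\le i,j<J$, is $\delta^{-1}\big(\psi_{i+j}(|\hat r_{ab}|)\big)_{a,b\in O}$. Apply $x\mapsto(|x|^{1/k}-e^{-\bar a})_+$ to the eigenvalues of $\hat{\mathcal H}$. Let $\hat M$ be the sum of the diagonal blocks of the result, and

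$$
\Phi(\kappa)=\sum_{p\in\mathbb Z,\ |p|<J/2}\Big(\kappa\, e^{m(\log\kappa)^2/2-2\pi^2mp^2}-e^{-\bar a}\Big)_+ .
$$

In all three cases $\Phi$ has a Lipschitz inverse on $\Phi([c_0^7/2,1])$.

**Algorithm 1 (Filtered Mixed-SCORE)**

1. Compute $\hat M$ and its $K$ largest eigenvalues $\hat\mu_l$, with unit eigenvectors $\hat u_l$.
2. Move $\hat\mu_l$ to the nearest point of $\Phi([c_0^7/2,1])$ and set $\hat\kappa_l=\Phi^{-1}(\hat\mu_l)$.
3. Form $\hat\xi_i=\big(\sqrt{n\hat\kappa_l}\,\hat u_l(i)\big)_{l\le K}$, their mean $\bar\xi$, and the ratios $y_i=\hat\xi_i/\max\{\hat\xi_i'\bar\xi,\,c_0^7\}$.
4. For each $y_i$, average the $\lceil c_0n/4\rceil$ ratios nearest to it.
5. Select the $K$ averages with the largest absolute determinant. Scale them to unit length and use them as the columns of $\hat V$.
6. Output $\hat\pi_i\propto(\hat V^{-1}\hat\xi_i)_+$, scaled to sum to one. If this is undefined, output any point of the simplex.

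The running time is polynomial for fixed $K$. Steps 3–6 combine the simplex geometry of Jin, Ke & Luo (2024), the normalization of Zhang et al. (2020) and the neighbor averaging of Jin, Ke, Moryoussef et al. (2024).

### 2.3 Theory

Let $h_i=\theta_i\varphi_i/\sqrt{\lambda_i}$ and define the $N\times N$ population matrix

$$
L_{ij}=\frac1N\,h_ih_j\,\pi_i'B\pi_j .
$$

By Assumption 1, $L$ has rank $K$, and its nonzero eigenvalues $\kappa_l$ lie in $[c_0^7,(1+c_0)^{-1}]$. We write $\Phi(L)$ for the matrix obtained by applying $\Phi$ to these eigenvalues.

#### 2.3.1 Consistency in Population

The filters distort the eigenvalues of $L$ in a known way and preserve its eigenvectors. The next lemma shows that this is enough.

**Lemma 1.** *Under Assumptions 1 and 2, if $\|\hat M-\delta^{-1}\Phi(L)_{OO}\|=O_p(\eta_N)$, then Algorithm 1 satisfies $\mathcal L=O_p(\eta_N^2+1/n)$.*

#### 2.3.2 Bounding the Deviation

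**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Under (P), if $T\ge N^2/n$, the pooling filter gives*
$$
\mathcal L=O_p\Big(\frac{N^2}{nT}+\frac1d+\Big(\frac{N}{nd^k}+\frac1n\Big)\log^2N\Big).
$$

*(b) Under (P), if $\alpha+2k\gamma<2$ and $T\ge d^{2k}\log N$, the path filter gives, for some $c>0$,*
$$
\mathcal L=O_p\Big(\frac{d^{2k}\log N}{T}+N^{-c}\Big).
$$

*(c) Under (S), if $T\ge(N/n)^2N^{7\varepsilon}$, the Hankel filter gives $\mathcal L=o_p(1)$.*

#### 2.3.3 The Required Panel Length

Under (P), put $\beta_N=\log N$ if $(1-\alpha)/\gamma$ is a positive integer, and $\beta_N=1$ otherwise. Call an error level $e_N$ *unavoidable* if there is $c>0$ such that, for large $N$, every estimator has $\mathbb P(\mathcal L\ge ce_N)\ge c$ at some parameter satisfying Assumption 1.

**Theorem 2.** *Under Assumption 2 there is $c_1>0$ for which the following hold, even if the weights are restricted to be Beta.*

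*(a) The level $1/d$ is unavoidable for every $T$.*

*(b) If $T\le c_1(N/n)^2$, the level $1$ is unavoidable.*

*(c) Under (P), if $\beta_NT\le c_1d^{2k}\log\big(1+N/(\sqrt n\,d^k)\big)$, the level $\min\{1,N^2/(nT)\}$ is unavoidable.*

Together, the two theorems give our main result, which implies (1).

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) Under (P), put $T^*=\min\{d^{2k}\log N,\ N^2/n\}$. If $T/T^*\to\infty$, Algorithm 1 is consistent, with the path filter when $\alpha+2k\gamma<2$ and the pooling filter otherwise. If $T\le cT^*/\beta_N$ for a small constant $c$, no estimator is consistent.*

*(b) Under (S), if $T\ge(N/n)^2N^{\varepsilon'}$ for a fixed $\varepsilon'>0$, Algorithm 1 is consistent with the Hankel filter and $\varepsilon=\min\{\varepsilon'/7,\alpha/12\}$. If $T\le c_1(N/n)^2$, no estimator is consistent.*

### 2.4 Discussion

For polynomial degrees, the required length can be a step function of coverage. With $d=N^{1/5}$ the exponent is as follows.

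| $\alpha$ | $(0,0.2]$ | $(0.2,0.4]$ | $(0.4,0.6]$ | $(0.6,0.8]$ | $(0.8,1]$ |
|---|---|---|---|---|---|
| $\tau^*$ | $2-\alpha$ | $1.6$ | $1.2$ | $0.8$ | $0.4$ |

Within a step, more series do not lower the exponent. Under (S) the steps disappear, and the requirement becomes $n\sqrt T\ge N$ up to small powers of $N$. In particular, a panel with $T\ll n\ll N$ can suffice when $2/3<\alpha<1$.

Theorems 1(a) and 2 also give the optimal rate under (P) in the range $N^2/n\le T\le\min\{d^kN/\sqrt n,\,N^2\}/\log^2N$. There it is $N^2/(nT)+1/d$.

Several cases remain open. Diagonal dominance makes the partial correlations of order $1/d$, and stronger links may change the exponent. We do not treat selective sampling, bounded degrees, serial dependence or unknown $d$. Under (S) we prove consistency without a rate.

## 3 Conclusion

In a diagonally dominant Gaussian 2PPCN, a random sample of $N^\alpha$ series suffices to estimate their mixed memberships, for any $\alpha>0$. Omitting units lengthens the panel that is needed, and under our assumptions (1) gives the exact exponent.

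---

# Supplementary Material

## 1 Notation and Standard Results

Constants $c,C$ depend only on $K,c_0,\alpha,\gamma,\varepsilon$. "Whp" means with probability tending to one. Row and column sums of a matrix are sums of absolute values. We often use the Schur test: $\|E\|^2$ is at most the largest row sum times the largest column sum. We cite four results.

**(T1)** (Bandeira & van Handel 2016.) Let an $N\times N$ symmetric matrix have independent centered entries in $[-1,1]$, whose variances sum to at most $d\ge\log N$ in each row. Its norm is at most $C\sqrt d$ whp.

**(T2)** (Tropp 2008, Theorem 1.1, applied to the Hermitian and skew-Hermitian parts.) Let $E$ be a fixed $N\times N$ matrix with entries at most $e_1$ in modulus, and with rows and columns of Euclidean norm at most $e_2$. Then
$$\mathbb E\|E_{OO}\|\le C\big(e_1\log N+e_2\sqrt{\delta\log N}+\delta\|E\|\big).$$

**(T3)** (See Vershynin 2018.) For $T\gg\log N$ Gaussian observations, all sample correlations are whp within $(C_1/2)\sqrt{\log N/T}$ of the true ones. If the covariance has dimension of order $n$ and bounded norm, the sample covariance has entrywise error $O_p(\sqrt{\log N/T})$. For $T\ge n$ its spectral error is $O_p(\sqrt{n/T})$.

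**(T4)** (Keldysh's theorem; see Beyn 2012.) Let $H$ be an analytic matrix function near a closed disc, invertible on its boundary. If $\det H$ has $r$ zeros inside, counted with multiplicity, then $H(\zeta)^{-1}+V(\zeta I-Z)^{-1}W$ is analytic in the disc for some matrices $V,W$ and some $r\times r$ matrix $Z$ whose eigenvalues are those zeros.

Put $X_{ij}=\Lambda_{ij}/\sqrt{\Lambda_{ii}\Lambda_{jj}}$ for $i\ne j$, and $X_{ii}=0$. After rescaling, the series have covariance $\Sigma=(I+X)^{-1}$. Let $r_{ab}$ denote their correlations.

Let $\rho=1/((1+c_0/2)d)$. The *mass* of a walk with $j$ steps is $\rho^j$, and $G=\sum_{j\ge0}(\rho A)^j$ records the total mass of walks between each pair. A *path* is a self-avoiding walk.

Whp all degrees are at most $(1+c_0/4)d$, and we work on this event. Then $\rho A$ has row sums at most a constant $q<1$. It follows that $|\Sigma_{ab}|\le G_{ab}$, that $G$ has bounded row sums, and that $\Sigma$ has spectrum in $[c,C]$. Also $G_{aa}$ and $\Sigma_{aa}$ equal $1+O(1/d)$. By (T1), whp

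$$
\|A-\mathbb EA\|\le C\sqrt d,\qquad\|X-L\|\le Cd^{-1/2}. \tag{A1}
$$

## Appendix A. Proof

**Proof of Lemma 1.** Let $\eta$ be a large multiple of $\eta_N+n^{-1/2}$. Since $\mathcal L\le2|O|/n$, we may assume that $\eta$ is small.

Write $L=U\kappa U'$. The rows of $U$ have norm $O(N^{-1/2})$. By Chebyshev's inequality, $\tilde U=U_O/\sqrt\delta$ satisfies

$$
\tilde U'\tilde U=I+O_p(n^{-1/2}). \tag{A2}
$$

Hence $\hat M$ is within $O(\eta)$ of $U_0\Phi(\kappa)U_0'$, where $U_0=\tilde U(\tilde U'\tilde U)^{-1/2}$. The same holds for its rank-$K$ truncation in Frobenius norm.

A Lipschitz scalar function acts on symmetric matrices in a Lipschitz way for that norm. Apply this to a Lipschitz extension of $\sqrt{\Phi^{-1}}$ that vanishes at zero, and use the Davis–Kahan theorem. We get $\hat U\hat\kappa^{1/2}=\tilde U\kappa^{1/2}Q+O(\eta)$ for an orthogonal $Q$. Therefore, after a common rotation,

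$$
\frac1n\sum_{i\in O}\|\hat\xi_i-\xi_i\|^2\le C\eta^2,\qquad \xi_i=h_iB^{1/2}\pi_i .
$$

Whp each group has at least $0.9c_0n$ pure units in $O$, and $|O|\le1.1n$. The inner product of $\xi_i$ with the mean of the $\xi_j$ is then at least $c_0^6/2$. So the ratios $y_i$ also have mean squared error $O(\eta^2)$. Their true values lie in a simplex. Its vertices $v_l$ are multiples of the unit vectors $B^{1/2}e_l$, with factors in $[c,C]$.

By Cauchy–Schwarz, every average in Step 4 is within $O(\eta)$ of this simplex. By Markov's inequality, each group has at least $c_0n/2$ pure units with error $O(\eta)$. Hence each vertex is within $O(\eta)$ of some average.

The selected averages thus equal $(v_1,\dots,v_K)R+O(\eta)$, where $R$ is column-stochastic and $|\det R|\ge1-C\eta$. By Hadamard's inequality, each column of $R$ has Euclidean norm at least $1-C\eta$. So $R$ is within $O(\eta)$ of a permutation matrix, and $\hat V=B^{1/2}+O(\eta)$ up to relabeling. Step 6 then has error $O(\eta+\|\hat\xi_i-\xi_i\|)$. ∎

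**Lemma A.1.** *For each fixed integer $j\ge0$, the following hold whp.*

1. *If $\operatorname{dist}(a,b)\ge j$, then $G_{ab}\le C(d^{-j}+N^{-1}\log N)$.*
2. *For every $a$, the non-geodesic walks from $a$ that end within distance $j$ of $a$ have total mass at most $C(d^{-1}\log N+d^j/N)$.*
3. *Under (S), $|r_{uv}|=X_{uv}+O(d^{-2})$ uniformly over links $uv$. In particular $|r_{uv}|\le\rho$.*

**Proof.** Delete a unit $u\neq a$. The ball of radius $j$ around $a$ in the remaining network has $O(d^j)$ units and is independent of the links of $u$. By binomial tail bounds, whp every $u$ has at most $D_j$ neighbors in every such ball. Here $D_j=C$ if $(j+1)\gamma<1$, and $D_j=C(\log N+d^{j+1}/N)$ otherwise.

1. Let $g_j$ be the largest $G_{ua}$ with $\operatorname{dist}(u,a)\ge j$. For $u\ne a$ we have $G_{ua}=\rho\sum_{v\sim u}G_{va}$. So $g_j\le\rho D_{j-1}g_{j-1}+qg_j$ for $j\ge1$. This gives $g_j\le Cd^{-j}$ while $j\gamma<1$, and $g_j\le CN^{-1}\log N$ at the first $j$ with $j\gamma\ge1$. Finally, $g_j$ is nonincreasing.

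2. Consider the last step $u\to v$ that does not increase the distance from $a$. Then $\operatorname{dist}(a,v)\le\min\{\operatorname{dist}(a,u),j\}$, so $v$ lies in the ball above. The total mass is at most $C\rho D_j\sum_uG_{au}$.

3. Walks from $u$ to $v$ with at least two steps have mass
$$\rho(G_{uu}-1)+\rho\sum_{y\sim v,\,y\ne u}G_{uy}\le\rho\,(C/d+D_1g_1+2dg_2)=O(d^{-2}).\qquad∎$$

**Proof of Theorem 1(a) and (b).** By the definition of $k$, we have $\delta d^{k-1}\le1$ and $\delta d^k\ge N^c$. Call a pair *near* if its distance is less than $k$; this includes $a=b$. By Chernoff's bound, whp each unit has $O(\log N)$ near units in $O$, and $O(\delta d^k)$ units in $O$ at distance $k$.

(a) Let $\Sigma^\circ$ be $\Sigma$ with its near entries set to zero. It agrees with $(-X)^k(I+X)^{-1}$ except at near pairs. There the difference is a sum over non-geodesic walks. By Lemma A.1 and (A1), the matrix $E=\Sigma^\circ-(-1)^kL^k(I+L)^{-1}$ satisfies

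$$
\|E\|\le C(d^{-1/2}+1/n),\qquad\max_{a,b}|E_{ab}|\le e_1:=C(d^{-k}+N^{-1}\log N).
$$

Its row sums are bounded, so (T2) applies with $e_2=C\sqrt{e_1}$. Hence

$$
\delta^{-1}\|E_{OO}\|=O_p\Big(d^{-1/2}+\Big(\frac N{nd^k}+\frac1n\Big)^{1/2}\log N\Big). \tag{A3}
$$

Let $S$ be the sample covariance of the rescaled series, and $D=\operatorname{diag}(S)^{-1/2}$. Then $D=I+O_p(1/d+\sqrt{\log N/T})$. Whp the filter keeps every pair that is not near. So

$$
(-1)^k\delta\hat M=D\,(\Sigma^\circ_{OO}+S-\Sigma_{OO})\,D+E_1,
$$

where $E_1$ is supported on near pairs and has entries $O(\tau_+)$. Thus $\|E_1\|=O(\tau_+\log N)$. By (T3), $\delta^{-1}\|S-\Sigma_{OO}\|=O_p(N/\sqrt{nT})$. The errors from $D$ and $E_1$ are dominated by this term and (A3). Now apply Lemma 1.

(b) Here $k\gamma<1$. Let $\Sigma^{(k)}$ keep only the entries of $\Sigma$ at distance exactly $k$. By Lemma A.1, these entries are $O(d^{-k})$, and $\|\Sigma^{(k)}-(-X)^k\|\le C(d^{-1}\log N+d^k/N)$. As in (A3),

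$$\delta^{-1}\|(\Sigma^{(k)}-(-L)^k)_{OO}\|=O_p(N^{-c}).$$

By Lemma A.1 and (T3), the entries of $(-1)^k\delta\hat M-\Sigma^{(k)}_{OO}$ are whp zero beyond distance $k$, of size $O(\tau_-)$ at distance $k$, and of size $O(\tau_+)$ at near pairs. The norm of this matrix, divided by $\delta$, is therefore at most

$$
C(\tau_-d^k+\delta^{-1}\tau_+\log N)\le C\big(d^k\sqrt{\log N/T}+N^{-c}\big).
$$

Apply Lemma 1. ∎

The next two lemmas assume (S). Then $k\to\infty$ and $k=o(\log N)$, so $e^{Ck}=N^{o(1)}$. Each $\psi_j$ has a bounded Lipschitz constant and satisfies $0\le\psi_j(x)\le x$. For large $N$ it is supported in

$$[x_-,x_+]:=[\delta N^{-3\varepsilon},\ \delta N^{-\varepsilon}].$$

For a walk $P$, let $w(P)$ be the product of $|r_{uv}|$ over its steps. By Lemma A.1, $w(P)$ is at most the mass of $P$. Define the $N\times N$ matrices

$$
(F_j)_{ab}=\psi_j(|r_{ab}|),\qquad (F^{\rm nb}_j)_{ab}=\sum_{P:\,a\to b\text{ non-backtracking}}\psi_j(w(P)).
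$$

**Lemma A.2.** *Whp, $\|F_j-F_j^{\rm nb}\|\le N^{-c}$ for all $j$.*

**Proof.** Write $E=F_j-F_j^{\rm nb}$. Expectations are taken on the event that the degree bound holds. The expected number of paths with $s$ steps from a given unit is at most $d^s$.

*Walks that are not paths.* Such a non-backtracking walk starts with a path followed by a new link back to that path. The expected total mass of these walks, over all starting units, is at most $CN\sum_s q^ss/N=O(1)$.

*Pairs with no isolated path.* A *detour* of a path $P$ is a walk between two distinct units of $P$ that uses no link of $P$ and has no interior unit on $P$. Call $P$ *isolated* if its detours have total mass at most $\omega=N^{-1+\alpha/2}$.

Condition on the presence of $P$. The other links at its units are independent of the network outside $P$. So the detours between two given units have expected mass at most $\rho d/N+(\rho d/N)^2CN\le C/N$. A path with $s$ steps therefore fails to be isolated with probability at most $Cs^2N^{-\alpha/2}$.

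By loop erasure, $G_{ab}\le\sum_P\rho^{|P|}(1+C/d)^{|P|+1}$, where $P$ runs over paths from $a$ to $b$. Also $|E_{ab}|\le CG_{ab}$. So pairs with no isolated path contribute at most $CN^{1-\alpha/2}$ to $\mathbb E\sum_{a,b}|E_{ab}|$.

*Pairs with an isolated path $P$.* Every other path from $a$ to $b$ contains a detour. These paths have total mass $O(\omega)<x_-$, so $\psi_j$ vanishes on each of them.

By the Schur complement formula, $(\Sigma_{PP})^{-1}$ is a tridiagonal matrix plus a matrix of norm $O(\omega)$. For a tridiagonal concentration matrix, the correlation of the two endpoints is the product of the successive correlations. Since each factor is less than $1/2$ in modulus, $|r_{ab}|=w(P)+O(\omega)$. Hence

$$
|\psi_j(|r_{ab}|)-\psi_j(w(P))|\le C\omega\,\mathbf 1\{|r_{ab}|\ge x_-/2\}\le CN^{-\alpha/4}|r_{ab}| .
$$

The three cases give $\sum_{a,b}|E_{ab}|\le N^{1-\alpha/5}$ whp.

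*From the sum to the norm.* Let $\mathcal S$ be the set of rows of $E$ with sum above $N^{-\alpha/10}$. Then $|\mathcal S|\le N^{1-\alpha/10}$. All row sums are bounded, so by the Schur test the part of $E$ outside $\mathcal S\times\mathcal S$ has norm $O(N^{-\alpha/20})$.

On $\mathcal S\times\mathcal S$ we use $|E_{ab}|\le C\sum\min\{\text{mass},x_+\}$, summed over all walks from $a$ to $b$. Let $s_0=\lfloor\varepsilon\log N/(2\log d)\rfloor$. Walks with at most $s_0$ steps contribute row sums at most $Cx_+(2d)^{s_0}\le N^{-\varepsilon/2+o(1)}$.

Longer walks contribute a norm of at most $C\|(\rho A)^{s_0}I_{\mathcal S}\|$, where $I_{\mathcal S}$ is the coordinate projection. During these $s_0$ multiplications, the support of a vector has size at most $|\mathcal S|(2d)^{s_0}\le N^{1-\alpha/20}$. On such vectors $\rho\,\mathbb EA$ has norm at most $N^{-\alpha/40}$. By (A1), each multiplication therefore contracts by a factor $Cd^{-1/2}$. The total is $N^{-\varepsilon/4+o(1)}$. ∎

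It suffices to prove Theorem 1(c) along subsequences on which all $\kappa_l$ converge. For each distinct limit $e^{-a}$, let $U_a$ collect the corresponding eigenvectors of $L$. Note that $0<a\le\bar a-1$. For integers $|p|<J/2$, put

$$
\zeta_{a,p}=a+2\pi\mathrm ip,\qquad z_{a,p}=(e^{-j\zeta_{a,p}/J})_{0\le j<J},\qquad \varrho_{a,p}=e^{-a+ma^2/2-2\pi^2mp^2}.
$$

For each $a$, the vectors $z_{a,p}$ form a fixed Vandermonde basis of $\mathbb C^J$. Let $\mathcal H=(F_{i+j})_{0\le i,j<J}$.

**Lemma A.3.** *Fix $\varrho>e^{-\bar a}$, different from every $\varrho_{a,p}$. There is $c>0$ such that, whp, no eigenvalue of $\mathcal H$ has modulus between $(\varrho-c)^k$ and $(\varrho+c)^k$. The eigenvectors above this gap span a space within $o(1)$ of*
$$
\mathcal V_\varrho=\bigoplus_a\ \operatorname{span}\{z_{a,p}:\varrho_{a,p}>\varrho\}\otimes\operatorname{range}(U_a).
$$

**Proof.** *Step 1: a generating function.* For $\zeta\in\mathbb C$, give each link the weight $s_{uv}=|r_{uv}|^{1-\zeta/\log d}$, and put $s_{uv}=0$ for other pairs. Define

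$$
H(\zeta)_{uu}=1+\sum_v\frac{s_{uv}^2}{1-s_{uv}^2},\qquad H(\zeta)_{uv}=-\frac{s_{uv}}{1-s_{uv}^2}\quad(u\ne v).
$$

For imaginary $\zeta$, let $R_u$ be the sum of products of these weights over non-backtracking walks from $u$ to a fixed unit $b$. The sum converges absolutely. Let $R_{uv}$ be the part with first step $u\to v$. Then

$$R_{uv}=s_{uv}(R_v-R_{vu}),\qquad R_u=\mathbf 1\{u=b\}+\sum_vR_{uv}.$$

Eliminating $R_{uv}$ gives $R_u=(H(\zeta)^{-1})_{ub}$. In particular, $\|H^{-1}\|\le C$ on the imaginary axis.

Next, $ds_{uv}=e^\zeta(d|r_{uv}|)^{1-\zeta/\log d}=e^\zeta dX_{uv}+o(1)$, uniformly over links and over $\zeta$ in a compact set. With (A1), this gives

$$
\|H(\zeta)-(I-e^\zeta L)\|=o(1)\quad\text{uniformly on compact sets.} \tag{A4}
$$

*Step 2: an integral formula.* Let $f(\zeta)=-\zeta+m\zeta^2/2$. Replace the bracket in $\psi_j$ by its Gaussian term. This changes $F_j^{\rm nb}$ by $O(e^{-2\bar ak})$ in norm. Fourier inversion for the Gaussian and Lemma A.2 then give

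$$
F_j=\sqrt{\frac{mk}{2\pi}}\int_{\mathbb R}e^{kf(\mathrm iy)-\mathrm iyj/J}H(\mathrm iy)^{-1}\,dy+O(e^{-2\bar ak}).
$$

Move the segment $|y|\le\pi J$ to the other three sides of the rectangle $0\le\operatorname{Re}\zeta\le3\bar a$, $|\operatorname{Im}\zeta|\le\pi J$. Since $J$ is odd, $e^\zeta$ is negative on the horizontal sides. On the right side, $|e^\zeta\kappa_l|>2$. By (A4), $H^{-1}$ is bounded on the new contour.

The choices of $m$ and $J$ give $\operatorname{Re}f\le-2\bar a$ on that contour. Its contribution is $O(\sqrt k\,e^{-2\bar ak})$. By (A4), all poles that were crossed lie in small fixed discs around the points $\zeta_{a,p}$.

*Step 3: the poles.* Fix one such disc, and let $U_a$ have $r$ columns. The linear interpolation between $H(\zeta)$ and $I-e^\zeta L$ is invertible on its boundary. So $\det H$ has $r$ zeros inside.

Take $V,Z,W$ from (T4). Integrate $H^{-1}$ and $(\zeta-\zeta_{a,p})H^{-1}$ around the disc. By (A4),

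$$
VW=U_aU_a'+o(1),\qquad V(Z-\zeta_{a,p}I)W=o(1).
$$

The first relation shows that $WU_a$ is invertible. After changing basis by this matrix, we have $V=U_a+o(1)$, $W=U_a'+o(1)$ and $Z=\zeta_{a,p}I+o(1)$. The contribution of the disc to block $(i,j)$ of $\mathcal H$ is

$$
\big(Ve^{-iZ/J}\big)\,\big(\sqrt{2\pi mk}\;e^{kf(Z)}\big)\,\big(e^{-jZ/J}W\big).
$$

Stacked over the block index $i$, the left factor is $z_{a,p}\otimes U_a+o(1)$. The stacked right factor is its transpose up to $o(1)$. Since $f(Z)=f(\zeta_{a,p})I+o(1)$, all singular values of the middle factor are $\varrho_{a,p}^k\,e^{o(k)}$.

*Step 4: the gap.* The columns of all the $z_{a,p}\otimes U_a$ form a matrix with singular values in $[c,C]$. So, for a small $c>0$, the terms with $\varrho_{a,p}>\varrho$ sum to a matrix whose nonzero singular values exceed $(\varrho+2c)^k$. Its range is within $o(1)$ of $\mathcal V_\varrho$. Everything else has norm at most $(\varrho-2c)^k$. The inequalities of Weyl and Wedin finish the proof. ∎

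**Proof of Theorem 1(c).** Condition on a network for which the lemmas hold. A subscript $O$ denotes restriction to sampled units in each block.

*Estimation noise.* Whp $\max|\hat r_{ab}-r_{ab}|\le x_-N^{-\varepsilon/3}$. So $\psi_j(|\hat r_{ab}|)$ and $\psi_j(|r_{ab}|)$ can differ only if $|r_{ab}|\ge x_-/2$. Each row has $O(1/x_-)$ such entries, and whp $O(\delta/x_-)$ of them are sampled. Hence

$$\|\hat{\mathcal H}-\delta^{-1}\mathcal H_{OO}\|=O_p(N^{-\varepsilon/3}).$$

*Sampling.* Fix $\varrho$ as in Lemma A.3. Let $V\Delta V'$ be the part of $\mathcal H$ above the gap, where $V$ has a bounded number of orthonormal columns.

The rows of $\mathcal H$ have Euclidean norm $O(\sqrt{x_+})$, and $\|\mathcal H\|\le C$. Since $V=\mathcal HV\Delta^{-1}$, the entries of $V\Delta V'$ are at most $x_+N^{o(1)}$. The rows of $\mathcal H-V\Delta V'$ are projections of those of $\mathcal H$. Applying (T2) to each block gives

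$$
\hat{\mathcal H}=\tilde V\Delta\tilde V'+o_p(\varrho^k),\qquad\tilde V=V_O/\sqrt\delta .
$$

Write $V=V^0+o(1)$, where $V^0$ is an orthonormal basis of $\mathcal V_\varrho$. By Markov's inequality, $\tilde V=V^0_O/\sqrt\delta+o_p(1)$. By (A2), $\tilde V'\tilde V=I+o_p(1)$.

Let $\hat P_\varrho$ be the spectral projector of $\hat{\mathcal H}$ for eigenvalues of modulus above $\varrho^k$. It follows that $\hat P_\varrho=\tilde V\tilde V'+o_p(1)$. So the sum of its diagonal blocks is

$$
\sum_a\#\{p:\varrho_{a,p}>\varrho\}\;\delta^{-1}(U_aU_a')_{OO}+o_p(1). \tag{A5}
$$

*Conclusion.* The matrix $\hat M$ is the sum of the diagonal blocks of $\int_{e^{-\bar a}}^\infty\hat P_\varrho\,d\varrho$. Taking $\varrho=2$ shows that whp the integrand vanishes beyond $2$. Integrate (A5), using bounded convergence. This gives $\hat M=\delta^{-1}\Phi(L)_{OO}+o_p(1)$, and Lemma 1 applies. ∎

**Proof of Theorem 2.** Fix any admissible $B$, put $\theta_i=\varphi_i=1/2$, and use Beta weights. Make the first $K\lceil c_0N\rceil$ units pure, in equal numbers. Give each other unit the membership

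$$\pi_i=(\tfrac12+\eta\sigma_i,\ \tfrac12-\eta\sigma_i,\ 0,\dots,0),$$

with independent uniform signs $\sigma_i$ and $\eta\le1/4$. Draw the $\lambda_i$ independently and uniformly from $[2,3]$.

The *overlap* of two laws is one minus their total variation distance. Fix a mixed unit $a\in O$. Condition on $O$, on the other signs, and on $\Lambda$ without row and column $a$.

It suffices to show that, whp over these variables, the laws of the data under $\sigma_a=\pm1$ have overlap at least $c$. Indeed, every procedure then gets $cn$ sampled signs wrong in expectation. It therefore gets $c'n$ of them wrong with probability at least $c'$. Each error costs at least $\eta^2/n$. If the loss is below a small constant, the pure units fix the labeling. So the level $\eta^2$ is unavoidable.

(a) Reveal row $a$ of $\Lambda$ as well. Its two laws have squared Hellinger distance $O(\eta^2d)$. Take $\eta=c/\sqrt d$.

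*A reduction for (b) and (c).* Rescale so that the concentration matrix is $\Lambda/d$. Let $\Gamma$ be the inverse of this matrix with row and column $a$ deleted. Put $x_j=\Lambda_{aj}/d$ and $O'=O\setminus\{a\}$. Then

$$
Y_{at}\sim\mathcal N\big(0,(\lambda_a-x'\Gamma x)^{-1}\big),\qquad Y_{O't}\mid Y_{at}\sim\mathcal N\big(-(\Gamma x)_{O'}Y_{at},\ \Gamma_{O'O'}\big).
$$

The matrix $\Gamma$ has bounded row sums and spectrum in $[c,C]$. Its entries obey Lemma A.1(1) for the network without $a$.

Since $\lambda_a$ is uniform and $\mathbb E\,x'\Gamma x=O(1/d)$, replacing $\lambda_a-x'\Gamma x$ by $\lambda_a$ changes the law of the data by $o(1)$ in total variation. After this change, the series $(Y_{at})_t$ is independent of $x$. Also $s^2=\sum_tY_{at}^2\le T$ with probability at least $1/2$.

Given this series, the other data have a sufficient statistic with law $\mathcal N(-s(\Gamma x)_{O'},\Gamma_{O'O'})$. When $s^2\le T$, this statistic can be generated, by scaling and adding noise, from

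$$
z=t\,(\Gamma x)_{O'}+g,\qquad g\sim\mathcal N(0,I),\quad t=C\sqrt T .
$$

So it suffices to bound the overlap of the two laws of $z$ from below.

(b) Since $\mathbb Ex_j\le1/N$, we have $\mathbb E\|(\Gamma x)_{O'}\|_1\le Cn/N$. Under either sign, $z$ is within $C\sqrt T\,n/N$ of $g$ in total variation. Take $\eta=1/4$ and $c_1$ small.

(c) Let $\mathcal S$ be the set of units within distance $k-2$ of $O'$ in the network without $a$. It is empty if $k=1$. Otherwise $|\mathcal S|\le Cnd^{k-2}\le CN/d$. Under either sign, $a$ has no link to $\mathcal S$ with probability at least $c$. We may condition on this event, losing a constant factor in the overlap.

Now $z=tV'x+g$, where $V=(\Gamma_{jb})_{j\notin\mathcal S,\,b\in O'}$. The column sums of $V$ are bounded, and whp

$$
\max_{j,b}|V_{jb}|\le Cd^{1-k},\qquad\max_j\sum_b|V_{jb}|\le C\beta_Nd^{1-k}. \tag{A6}
$$

The first bound is Lemma A.1(1), because $(k-1)\gamma<1$. For the second, whp each ball of radius $k-1$ contains $O(\beta_N)$ sampled units. Outside that ball the entries of $\Gamma$ are $o(\delta/\log N)$ and have bounded sum. By Chernoff's bound, their sampled sum is $O(\delta)=O(d^{1-k})$.

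Fix either sign. Put $S=V'(x-\mathbb Ex)$, $u=t^2VS$ and $y=N/(\sqrt n\,d^k)$. Each $d^kS_b$ is a sum of independent centered variables, bounded by $C$, with total variance at most $Cd^k/N$. There are two cases.

- If $k\gamma<1$, Bennett's inequality gives $\|S\|_\infty\le Cd^{-k}$ whp. By (A6), $\|u\|_\infty/d\le Cc_1\log(1+y)$.
- If $k\gamma\ge1$, Bernstein's inequality gives $\|S\|_\infty\le C(d^kN)^{-1/2}\log N$ whp. Then $\|u\|_\infty/d\le C\sqrt{N/(nd^k)}\,\log N=o(1)$.

For small $c_1$, both cases give $e^{\|u\|_\infty/d}\le2(1+y)$ whp. The Schur test gives $\|V\|^2\le C\beta_Nd^{1-k}$, and $\mathbb E\|S\|^2\le Cnd^{-k}/N$. Hence

$$
\frac{\mathbb E\|u\|^2}{dN}\le\frac{C\beta_NT^2n}{N^2d^{2k}}\le Cc_1^2\,\frac{\log^2(1+y)}{y^2}.
$$

The function $(1+y)\log^2(1+y)/y^2$ is bounded. For small $c_1$, Markov's inequality therefore shows that the event

$$
\mathcal E=\big\{e^{\|u\|_\infty/d}\,\|u\|^2/(dN)\le10^{-3}\big\}
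$$

has probability at least $1-10^{-3}$.

Let $\tilde x,\tilde S$ be an independent copy of $x,S$. Each $\tilde x_j$ lies in $[0,1/d]$ and is nonzero with probability at most $d/N$. So

$$
\log\mathbb E\big[e^{t^2S'\tilde S}\,\big|\,x\big]=\sum_j\log\mathbb E\big[e^{u_j(\tilde x_j-\mathbb E\tilde x_j)}\,\big|\,x\big]\le\sum_j\frac dN\Big(\frac{u_j}d\Big)^2e^{|u_j|/d}.
$$

On $\mathcal E$ this is at most $10^{-3}$.

Let $\ell$ be the density, relative to $\mathcal N(0,I)$, of the law of $tS+g$ restricted to $\mathcal E$. Its Gaussian moments satisfy $\mathbb E\ell\ge1-10^{-3}$ and $\mathbb E\ell^2\le\mathbb E[\mathbf 1_{\mathcal E}e^{t^2S'\tilde S}]\le e^{0.001}$. By Cauchy–Schwarz, $tS+g$ is within $0.1$ of $g$ in total variation.

Thus each law of $z$ is within $0.1$ of a Gaussian with identity covariance and mean $tV'\mathbb Ex$. Changing the sign changes each $\mathbb Ex_j$ by $O(\eta/N)$. So the two means differ by at most $C\eta\sqrt{nT}/N$. Taking $\eta=c\min\{1,N/\sqrt{nT}\}$ gives overlap at least $1/2$. ∎

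**Proof of Theorem 3.** Under (P) and for large $N$, we have $T^*=d^{2k}\log N$ if $\alpha+2k\gamma<2$, and $T^*=N^2/n$ otherwise. Consistency follows from Theorem 1(b) and 1(a), respectively.

For the converse, $y=N/(\sqrt n\,d^k)$ is a fixed power of $N$. Hence $T^*=d^{2k}\min\{\log N,y^2\}\le Cd^{2k}\log(1+y)$. Also $T^*\le N^2/n$. So Theorem 2(c) makes the level $1$ unavoidable when $T\le cT^*/\beta_N$.

Part (b) follows from Theorems 1(c) and 2(b). ∎
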